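# Root-n contraction, adaptation and efficiency in Bayesian composite quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian composite quantile regression models the error density by a mixture of asymmetric Laplace densities with equidistant quantile levels, with a prior on the number of levels. The known posterior rate, $n^{-1/2}\log n$, requires the true error density to be such a mixture. We consider bounded, nondegenerate random covariates that are independent of the errors. For a true finite mixture, we show that the exact Hellinger rate is $n^{-1/2}$ and that the number of levels is recovered. We then drop the mixture assumption. Suppose the error density is positive and has enough moments, and its logarithm satisfies a one-sided Hölder condition of order $\alpha\in[1,2]$ with polynomial growth bounds. Under further prior conditions, met by the usual choices, the posterior adapts at the rate $n^{-\alpha/(2\alpha+1)}$, up to a factor that is logarithmic for exponential-type tails. If $\alpha>3/2$, the regression coefficient satisfies a Bernstein–von Mises theorem with the efficient covariance.

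**Keywords:** Bernstein–von Mises theorem; composite quantile regression; convergence rates; mixture of finite mixtures

## 1. Introduction

Quantile regression at level $\tau\in(0,1)$ minimizes the check loss $\rho_\tau(z)=z(\tau-1\{z<0\})$ of the residuals. A single level can estimate the slope very inefficiently. Composite quantile regression therefore combines several levels with a common slope (Zou and Yuan 2008). With optimal weights, its variance approaches the information bound as the number of levels grows (Zhao and Xiao 2014).

The Bayesian version (BCQR) of Huang and Chen (2015) takes the error density to be a mixture of asymmetric Laplace densities (ALD),

$$\psi_{\sigma,\tau}(z)=\frac{\tau(1-\tau)}{\sigma}e^{-\rho_\tau(z)/\sigma},$$

with one component for each level. This likelihood is not the exponentiated composite loss, so the frequentist theory does not transfer. Arnroth and Jin (2025) added a prior on the number of levels. Their main result for BCQR, Theorem 2 of that article, gives the Hellinger rate $n^{-1/2}\log n$ when the true error density is itself a finite mixture of this form. They leave open the parametric rate, and single out inference on the slope under realistic error distributions as the most important question for applications.

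We address both questions for bounded, nondegenerate random covariates independent of the errors.

1. For a true finite mixture, the rate is exactly $n^{-1/2}$ and the posterior selects the true number of levels (Theorem 1).
2. For positive error densities with one-sided smoothness $\alpha\in[1,2]$, polynomial growth bounds and enough moments, the rate is $n^{-\alpha/(2\alpha+1)}$ up to a tail factor (Theorem 2). The prior must satisfy some additional conditions, which do not involve $\alpha$.
3. In the same setting with $\alpha>3/2$, the posterior of the slope is asymptotically normal and efficient (Theorem 3). This covers normal, logistic and Laplace errors and finite normal mixtures. Symmetry is not required.

For finite mixtures with a prior on the number of components, Guha, Ho, and Nguyen (2021) obtain consistent selection and the rate $(\log n/n)^{1/2}$. They assume a differentiable kernel and i.i.d. atoms in a compact set, which excludes BCQR. Our proof of Theorem 1 compares the prior mass of overfitted models with the marginal likelihood, as in Rousseau and Mengersen (2011).

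Rates for Dirichlet process mixtures of Laplace densities include, up to logarithms, $n^{-1/4}$ with unknown scale (Scricciolo 2011; Bariletto et al. 2026) and $n^{-3/8}$ with known scale (Gao and van der Vaart 2016). Rousseau and Scricciolo (2021) obtain adaptive rates with Laplace–normal convolutions. In these results the truth is a Laplace mixture. Kruijer, Rousseau, and van der Vaart (2010) prove adaptation to Hölder densities for location mixtures of a single smooth kernel. In BCQR the kernels have kinks, and each kernel may be used only once.

At a single quantile level the ALD posterior is consistent under misspecification (Sriram, Ramamoorthi, and Ghosh 2013), but its credible intervals need correction (Yang, Wang, and He 2016). The result closest to Theorem 3 is that of Chae, Kim, and Kleijn (2019), for symmetric errors and priors on smooth symmetric densities. We replace symmetry by centering of the covariates, a classical device in adaptive estimation (Bickel 1982), and shift the nuisance parameter as in Castillo (2012).

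Section 2 gives the model. Section 3 treats finite mixtures and Section 4 general error densities. Section 5 discusses limitations. All proofs are in the Supplemental that follows it.

## 2. Preliminaries

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with

$$Y_i=X_i^T\beta_0+\xi_i .$$

The covariate $X\in\mathbb R^p$ is bounded, with law $Q$, mean $\mu$ and nonsingular covariance $\Sigma$. The error $\xi$ is independent of $X$ and has density $g_0$. Put $Z=X-\mu$.

Fix $0<\underline\tau<\overline\tau<1$ and let $\tau_*=\min(\underline\tau,1-\overline\tau)$. For $k\ge2$ the levels are $\tau_{k,j}=\underline\tau+(j-1)(\overline\tau-\underline\tau)/(k-1)$, and $\tau_{1,1}$ is any fixed point of $[\underline\tau,\overline\tau]$. The model is

$$f_{\beta,g}(x,y)=g(y-x^T\beta),\qquad g=\sum_{j=1}^Kw_j\,\psi_{\sigma,\tau_{K,j}}(\cdot-\theta_j).\tag{1}$$

Under the prior $\Pi$:

- $K$, $\sigma$ and $\beta$ are independent;
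- given these, with $K=k$, the intercepts $\theta_1,\dots,\theta_k$ are i.i.d. from a fixed law, and independently $w\sim\mathrm{Dir}(\nu_{k,1},\dots,\nu_{k,k})$.

We write $f_0=f_{\beta_0,g_0}$, and $\Pi_n$ for the posterior. The Hellinger distance is $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Norms of joint densities are taken with respect to $Q\otimes$ Lebesgue measure. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences, and $\lesssim$ means inequality up to such a constant. Limits of posterior quantities are in probability under $f_0$.

The following conditions are assumed throughout.

**(A)** For some $\gamma,\varpi>0$, $\Pi(\sigma\le s)\lesssim e^{-cs^{-\gamma}}$ as $s\to0$ and $\Pi(\sigma>s)\lesssim s^{-\varpi}$ as $s\to\infty$.

**(B)** The prior of $\beta$ has compact support and a density that is continuous and positive at $\beta_0$.

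**(C)** For some $A,\vartheta>0$ and $\bar\nu\ge1$,

$$0<\Pi(K=k)\lesssim e^{-ck},\qquad ck^{-A}\le\nu_{k,j}\le\bar\nu,\qquad \Pi(|\theta_1|>t)\lesssim e^{-ct^\vartheta}.$$

Together with the local conditions in Theorem 1, these are the prior assumptions of Arnroth and Jin (2025). We have added two things: the design assumption, which identifies $\beta$, and a positive prior density at $\beta_0$.

## 3. Finite mixtures

Suppose $g_0$ has the form (1) with $k_0$ components, positive weights, scale $\sigma_0$ and intercepts $\theta_j^0$, which need not be distinct. When $K=k_0$, write

$$\phi=(\beta,\sigma,\theta_1,\dots,\theta_{k_0},w_1,\dots,w_{k_0-1})\in\mathbb R^d,\qquad d=p+2k_0 .$$

Let $\phi_0$ be the true value, $\mathcal J$ the Fisher information at $\phi_0$, and $S_n$ the sum of the scores at $\phi_0$ divided by $\sqrt n$.

**Theorem 1.** *Let $g_0$ be such a mixture. Assume (A)–(C), and that the priors of $\sigma$ and $\theta_1$ have continuous positive densities near $\sigma_0$ and near each $\theta_j^0$, respectively. Then:*

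*(i) $\Pi_n(K=k_0)\to1$.*

*(ii) $\mathcal J$ is nonsingular, and the total variation distance between the posterior of $\sqrt n(\phi-\phi_0)$ given $K=k_0$ and $N(\mathcal J^{-1}S_n,\mathcal J^{-1})$ tends to zero.*

*(iii) For every $M_n\to\infty$,*

$$\Pi_n\big(M_n^{-1}\le\sqrt n\,d_H(f_{\beta,g},f_0)\le M_n\big)\to1 .$$

The proof is in Section S2.

## 4. General error densities

### 4.1. Rate of convergence

We replace the mixture assumption by the following condition, in which $1\le\alpha\le2$.

**(S$_\alpha$)** $g_0=e^\ell$ with $\ell:\mathbb R\to\mathbb R$ locally absolutely continuous. There are $L\ge1$, $q\ge0$ and a version of the score $s_0=-\ell'$ such that, for all $T\ge1$ and $-T\le y<z\le T$,

$$|s_0(y)|\le LT^q,\qquad s_0(y)-s_0(z)\le LT^q(z-y)^{\alpha-1}.$$

The second inequality restricts only decreases of the score, so upward jumps are allowed. Condition (S$_2$) holds for:

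- every positive log-concave density whose score grows at most polynomially;
- finite normal mixtures and Student densities;
- finite or infinite ALD mixtures with a common scale and levels in $[\underline\tau,\overline\tau]$, by Lemma 1(a) below and a pointwise limit.

The prior must now charge large mixtures and small scales.

**(D)** $\Pi(K=k)\ge e^{-Ck\log(2k)}$. The prior of $\sigma$ has a density that is at least $ce^{-C/s^2}$ for $s\in(0,1]$. The prior of $\theta_1$ has a positive, locally Lipschitz density $\pi_\theta$ with $|(\log\pi_\theta)'(t)|\lesssim1+|t|^\vartheta$.

For example, (A), (C) and (D) hold if $K-1$ is Poisson or geometric, $\sigma$ is inverse gamma, the weights are uniform, and the intercepts are normal or Laplace.

Let $T_n$ be the smallest $T\ge\log n$ with $P(|\xi|>T)\le n^{-2}$. If $E|\xi|^r<\infty$, then $T_n\lesssim n^{2/r}$. If $E\exp(|\xi|^c)<\infty$ for some $c>0$, then $T_n$ is bounded by a power of $\log n$.

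**Theorem 2.** *Assume (A)–(D) and (S$_\alpha$) with $1\le\alpha\le2$. There are finite $r_0$ and $\kappa$, depending only on $(\alpha,q,\vartheta)$, such that if $E|\xi|^{r_0}<\infty$, then*

$$\Pi_n\big(d_H(f_{\beta,g},f_0)\le n^{-\alpha/(2\alpha+1)}T_n^\kappa\big)\to1 .$$

*If moreover $\alpha=2$ and $g_0$ is twice continuously differentiable, then*

$$\Pi_n\big(d_H(f_{\beta,g},f_0)\ge n^{-2/5}T_n^{-\kappa},\ \ n^{1/5}T_n^{-\kappa}\le K\le n^{1/5}T_n^{\kappa}\big)\to1 .$$

The proof is in Section S3.

**Remark.** The class contains small $\alpha$-Hölder perturbations of the normal density on $[0,1]$, for which $\alpha/(2\alpha+1)$ is the classical minimax exponent (see Tsybakov 2009). For normal errors, the theorem determines both the rate and the number of levels up to logarithms.

### 4.2. The regression coefficient

Put

$$I_0=\int s_0^2g_0,\qquad \mathcal I=I_0\Sigma,\qquad \Delta_n=n^{-1/2}\sum_{i=1}^nZ_is_0(\xi_i).$$

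**Theorem 3.** *Assume (A)–(D) and (S$_\alpha$) with $3/2<\alpha\le2$. There is a finite $r_0$, depending only on $(\alpha,q,\vartheta)$, such that if $E|\xi|^{r_0}<\infty$, then*

$$\sup_B\Big|\Pi_n\big(\sqrt n(\beta-\beta_0)\in B\big)-N(\mathcal I^{-1}\Delta_n,\mathcal I^{-1})(B)\Big|\to0,$$

*where $B$ ranges over the Borel sets of $\mathbb R^p$.*

The proof is in Section S4.

**Remark.** The matrix $\mathcal I$ is the efficient information for $\beta$ even when $g_0$ is known up to location. Since $\Delta_n$ converges in law to $N(0,\mathcal I)$, the coordinatewise posterior median attains this bound. Equal-tailed credible intervals for the coordinates of $\beta$ have asymptotically correct coverage.

## 5. Discussion

Under (A)–(D), a single BCQR prior gives the parametric rate at finite mixtures, adaptive rates under (S$_\alpha$), and efficient inference on the slope when $\alpha>3/2$. The last two conclusions require enough moments.

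All statements concern a fixed true distribution. We have not optimized $\kappa$ or $r_0$, and very heavy tails such as the Cauchy are not covered. Neither are densities with zeros or errors that depend on the covariates. We do not know whether Theorem 3 holds for $\alpha\le3/2$.

## Supplemental: proofs

### S1. Auxiliary results

We call the $\theta_j$ the knots of $g$. The notation $u''\le c$ means that $u(y)-cy^2/2$ is concave. Integrating (S$_\alpha$) gives

$$\ell(z)\le\ell(y)-s_0(y)(z-y)+LT^q|z-y|^\alpha,\qquad |y|,|z|\le T.\tag{2}$$

Write $\nabla_v^2g(y)=g(y+v)+g(y-v)-2g(y)$.

**Lemma 1.** *Let $g$ be a mixture of $k$ ALD densities with scale $\sigma$ and levels in $[\underline\tau,\overline\tau]$.*

*(a) $|(\log g)'|\le1/\sigma$ and $(\log g)''\le1/\sigma^2$.*

*(b) Let $J$ be a compact interval and $v=|J|/(8k)$. There is $J'\subset J$ of measure at least $|J|/4$ such that, for $y\in J'$, we have $y\pm v\in J$ and $\nabla_v^2g(y)\ge(\tau_*v/\sigma)^2g(y)$.*

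*(c) If $g_0$ satisfies (S$_\alpha$) and $\|g-g_0\|_1$ is below a constant depending on $g_0$, then*

$$\sigma^{-2}\lesssim k^{2-\alpha}+k^2\|g-g_0\|_1 .$$

*Proof.* Between knots, $g$ is a nonnegative combination of functions $e^{\lambda y}$ with $\tau_*/\sigma\le|\lambda|\le1/\sigma$. At a knot, $g'$ jumps downward. This gives (a).

For (b), split $J$ into $2k$ equal intervals. At least $k$ of them have no interior knot. Let $J'$ be the union of their middle halves, and use $2\cosh x-2\ge x^2$.

For (c), take $J=[0,1]$. By (2), $\nabla_v^2g_0\le Cv^\alpha$ on $J$, and $g_0$ is bounded below there. Integrating (b) over $J'$ gives $v^2/\sigma^2\lesssim v^\alpha+\|g-g_0\|_1$. ∎

Let $D_n=\int\prod_i(f_{\beta,g}/f_0)(X_i,Y_i)\,d\Pi$. By Fubini's theorem, every set $\mathcal A$ of parameters satisfies

$$E[D_n\Pi_n(\mathcal A)]\le\Pi(\mathcal A).\tag{3}$$

The next lemma is the usual sieve argument.

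**Lemma 2.** *Suppose $P(D_n\ge e^{-m_n})\to1$, where $\log n\le m_n\le\sqrt n$. Then there are $k_n\asymp m_n$ and $\varepsilon_n\asymp(m_n\log n/n)^{1/2}$ such that*

$$\Pi_n\Big(K\le k_n,\ \sum_{j\le K}|\theta_j|^\vartheta\le Ck_n,\ d_H(f_{\beta,g},f_0)\le\varepsilon_n\Big)\to1 .$$

*Proof.* Let $\mathcal S_n$ be defined by the first two restrictions and $k_n^{-1/\gamma}\le\sigma\le e^{k_n}$. By (C), $|\theta_1|^\vartheta$ has an exponential moment. With (A) and Markov's inequality, this gives $\Pi(\mathcal S_n^c)\lesssim e^{-ck_n}$ for a suitable $C$. If $k_n$ is a large multiple of $m_n$, then (3) yields $\Pi_n(\mathcal S_n^c)\to0$.

Two model densities with the same $K$ satisfy

$$d_H^2(f,f')\le\|f-f'\|_1\lesssim\|w-w'\|_1+\Big|\log\frac{\sigma}{\sigma'}\Big|+\frac{\max_j|\theta_j-\theta_j'|+|\beta-\beta'|}{\sigma}.\tag{4}$$

Hence $\mathcal S_n$ is covered by $e^{Ck_n\log n}$ Hellinger balls of radius $n^{-1/2}$.

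We use the following consequence of Ghosal, Ghosh, and van der Vaart (2000, Theorem 7.1). Suppose a set of densities is covered by $e^{n\delta^2}$ Hellinger balls of radius $\delta$, with $n\delta^2\ge1$. Then, for $M$ above a universal constant, there is a test of $f_0$ against the members at distance more than $M\delta$ with both error probabilities at most $e^{-cM^2n\delta^2}$.

Take $n\delta^2=Ck_n\log n$. The test accepts with probability tending to one. On acceptance, the contribution of $\mathcal S_n\cap\{d_H>M\delta\}$ to $D_n$ has expectation at most $e^{-cM^2n\delta^2}=o(e^{-m_n})$. ∎

**Lemma 3.** *Suppose $I_0<\infty$. For $\beta$ in the support of the prior, put $t=\beta-\beta_0$ and $\tilde g=g(\cdot-\mu^Tt)$. Then*

$$|t|+d_H(g,g_0)+d_H(\tilde g,g_0)\lesssim d_H(f_{\beta,g},f_0).$$

*Proof.* For bounded $r$ we have $d_H(g_0(\cdot+r),g_0)\asymp|r|$. The upper bound follows from $I_0<\infty$. The lower bound follows from $\|g_0(\cdot+r)-g_0\|_1\ge|\hat g_0(\omega)||e^{i\omega r}-1|$, with a small fixed frequency $\omega$.

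Now $d_H^2(f_{\beta,g},f_0)=E\,d_H^2(g,g_0(\cdot+X^Tt))$. If $X'$ is an independent copy of $X$, then

$$2t^T\Sigma t\lesssim E\,d_H^2\big(g_0(\cdot+X^Tt),g_0(\cdot+X'^Tt)\big)\le4d_H^2(f_{\beta,g},f_0).$$

This bounds $|t|$. The triangle inequality gives the other two bounds. ∎

### S2. Proof of Theorem 1

By Lemma 1(a), $g_0$ satisfies (S$_2$) and $I_0<\infty$. Write $f_{\phi,\boldsymbol\tau}$ for the $k_0$-component density with parameter $\phi$ and arbitrary levels $\boldsymbol\tau$. Let $\boldsymbol\tau^0$ be the true levels and $f_\phi=f_{\phi,\boldsymbol\tau^0}$.

**Step 1: the model with $k_0$ components.** Suppose a mixture of at most $k_0$ ALD densities with a common scale equals $g_0$. By linear independence of exponentials, its two tails determine the sets $\{\tau_j/\sigma\}$ and $\{(1-\tau_j)/\sigma\}$, each of size $k_0$. The two sums add up to $k_0/\sigma$, so $\sigma$ and the levels are determined. The tail coefficients then determine $w_je^{\tau_j\theta_j/\sigma}$ and $w_je^{-(1-\tau_j)\theta_j/\sigma}$, and hence $\theta_j$ and $w_j$. So the mixture has the true parameters, up to order.

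By dominated convergence, $\phi\mapsto f_{\phi,\boldsymbol\tau}$ is differentiable in $L_1$, with derivative continuous in $(\phi,\boldsymbol\tau)$. Suppose the derivative at the truth vanishes in a direction $(\dot\beta,\dot\sigma,\dot\theta,\dot w)$. The terms $ye^{-\tau_j^0y/\sigma_0}$ in the right tail force $\dot\sigma=0$. The two tails then give, for $Q$-almost all $x$ and all $j$,

$$\sigma_0\dot w_j+w_j^0\tau_j^0(\dot\theta_j+x^T\dot\beta)=0,\qquad \sigma_0\dot w_j-w_j^0(1-\tau_j^0)(\dot\theta_j+x^T\dot\beta)=0 .$$

Since $\Sigma$ is nonsingular, the direction is zero. Thus there is a closed ball $V$ around $\phi_0$ such that

$$\|f_{\phi,\boldsymbol\tau}-f_{\phi',\boldsymbol\tau}\|_1\ge c|\phi-\phi'|\quad\text{for }\phi,\phi'\in V\text{ and }\boldsymbol\tau\text{ near }\boldsymbol\tau^0.\tag{5}$$

On $V$ we have $|\log(f_\phi/f_0)(X,Y)|\lesssim|\phi-\phi_0|(1+|\xi|)$. Also, $\xi$ has exponential tails, and $\phi\mapsto f_\phi(x,y)$ is differentiable at $\phi_0$ for almost every $(x,y)$. By dominated convergence the model is differentiable in quadratic mean at $\phi_0$. Injectivity of the derivative makes $\mathcal J$ nonsingular. After shrinking $V$, and using $e^x-1-x\le x^2e^{|x|}$, we obtain

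$$d_H(f_\phi,f_0)\asymp|\phi-\phi_0|,\qquad E\log\frac{f_0}{f_\phi}+E\log^2\frac{f_0}{f_\phi}\lesssim|\phi-\phi_0|^2.\tag{6}$$

Restrict the integral defining $D_n$ to $K=k_0$ and $|\phi-\phi_0|\le n^{-1/2}$. Jensen's and Chebyshev's inequalities give

$$D_n\ge n^{-d/2}e^{-O_P(1)}.\tag{7}$$

By Lemma 2, $\Pi_n(\mathcal A_n)\to1$ for $\mathcal A_n=\{K\le k_n,\ d_H(f_{\beta,g},f_0)\le\varepsilon_n\}$, where $k_n\asymp\log n$ and $\varepsilon_n\asymp n^{-1/2}\log n$.

**Step 2: the structure of $\mathcal A_n$.** All bounds in this step are uniform on $\mathcal A_n$. Lemma 3 gives $|\beta-\beta_0|+\|g-g_0\|_1\lesssim\varepsilon_n$. Lemma 1(c) and the bound $g\le1/\sigma$ give $\sigma\asymp1$.

Call component $i$ *heavy* if $w_i\ge n^{-\zeta}$, where $\zeta\in(0,1/4)$ is chosen below. Since

$$w_i\lesssim\int_{\theta_i}^{\theta_i+1}g\lesssim e^{-c|\theta_i|}+\varepsilon_n,$$

a heavy component has $|\theta_i|\le C\zeta\log n+C$ for large $n$, with $C$ independent of $\zeta$.

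Fix $R>\max_j|\theta_j^0|$ and let $v=1/\{(k_n+1)(2k_0+1)\}$. Some interval $[y_0,y_0+(2k_0+1)v]\subset[R,R+1]$ has no interior knot of $g$. On it, component $i$ is a multiple of $e^{\lambda_iy}$, where $\lambda_i$ is $-\tau_{K,i}/\sigma$ or $(1-\tau_{K,i})/\sigma$. On the same interval, $g_0$ is a combination of the $e^{\lambda_j^0y}$, where $\lambda_j^0=-\tau_j^0/\sigma_0$.

We use a squared annihilating polynomial, as in the method of moments for mixtures (Lindsay 1989). Let $\mathsf T$ be translation by $v$. The operator $\prod_j(\mathsf T-e^{\lambda_j^0v})^2$ annihilates $g_0$ on $[y_0,y_0+v]$. Applying it to $g-g_0$ and integrating gives

$$\sum_iw_i\prod_{j=1}^{k_0}\big(e^{\lambda_iv}-e^{\lambda_j^0v}\big)^2\int_{y_0}^{y_0+v}\psi_{\sigma,\tau_{K,i}}(y-\theta_i)\,dy\lesssim\varepsilon_n .$$

Every term is nonnegative. For heavy $i$, the weight times the integral is at least $cvn^{-C'\zeta}$. Fix $\zeta$ with $C'\zeta\le1/4$. Then

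$$v^{2k_0+1}\min_j|\lambda_i-\lambda_j^0|^{2k_0}\lesssim n^{-1/4}\log n,\qquad\text{so}\qquad\min_j|\lambda_i-\lambda_j^0|=o(1/k_n).$$

In particular $\lambda_i<0$, so $\lambda_i=-\tau_{K,i}/\sigma$ and $\theta_i\le R+1$. These exponents are at least $c/k_n$ apart, so at most $k_0$ components are heavy. The same argument on $[-R-1,-R]$ gives $\theta_i\ge-R-1$.

The remaining *light* components have total weight $\omega\le k_nn^{-\zeta}\le n^{-\zeta/2}$. Let $\phi$ now consist of $\beta$, $\sigma$, the heavy intercepts and the renormalized heavy weights. Let $\boldsymbol\tau$ consist of the heavy levels in increasing order. These parameters stay in a compact set, and any subsequential limit represents $g_0$. By Step 1, for large $n$ exactly $k_0$ components are heavy, and $(\phi,\boldsymbol\tau)\to(\phi_0,\boldsymbol\tau^0)$ uniformly on $\mathcal A_n$. In particular $K\ge k_0$.

**Step 3: overfitted models.** Fix $K=k>k_0$ and one of the at most $k^{k_0}$ possible sets of heavy indices. By the aggregation property of the Dirichlet law, $\phi$ is a priori independent of $\omega$, the renormalized light weights and the light intercepts. Its prior density on a sufficiently small $V$ is bounded uniformly in $k$, because $\Gamma(x)\asymp1/x$ on bounded subsets of $(0,\infty)$.

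With the light variables fixed, (4) and (5) give

$$\|f-f'\|_1\ge\{c(1-\omega)-C\omega\}|\phi-\phi'| .$$

So the values of $\phi$ that give a point of $\mathcal A_n$ with these heavy indices form a set of diameter $O(\varepsilon_n)$. This set has prior probability $O(\varepsilon_n^d)$.

A single light weight has a $\mathrm{Beta}(\nu,\nu')$ prior with $ck^{-A}\le\nu\le\bar\nu$ and $\nu'\le\bar\nu k$. Hence, for $x\le1/2$,

$$\Pi(\omega\le x\mid K=k)\le\frac{2\Gamma(\nu+\nu')}{\Gamma(\nu+1)\Gamma(\nu')}x^\nu\lesssim k^{\bar\nu}x^{ck^{-A}}.$$

Taking $x=n^{-\zeta/2}$ and summing,

$$\Pi(\mathcal A_n,\ K>k_0)\lesssim\varepsilon_n^d\sum_{k\le k_n}k^{k_0+\bar\nu}\exp\{-c(k+k^{-A}\log n)\}.$$

Since $k+k^{-A}\log n\ge(\log n)^{1/(1+A)}$, the exponential is smaller than every negative power of $\log n$. The right side is therefore $o(n^{-d/2})$. With (3) and (7), this proves (i).

**Step 4: conclusion.** The posterior is now within $o_P(1)$, in total variation, of the posterior in the model $\{f_\phi:\phi\in V\}$. The parametric Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1) gives (ii) under four conditions: differentiability in quadratic mean, nonsingular information, a prior density continuous and positive at $\phi_0$, and uniformly consistent tests against complements of neighborhoods. The first three have been verified. The tests exist because $V$ is compact and the model is identifiable and $L_1$-continuous (ibid., Lemma 10.6). Finally, (iii) follows from (i), (ii) and (6). ∎

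### S3. Proof of Theorem 2

The main step is an approximation that uses each prescribed level only once.

**Lemma 4.** *Let $g=e^u$ on $\mathbb R$, with $|u'|\le a$ and $u''\le a^2$ for some $a\ge1$. Let $0<\varepsilon\le1/3$, $T\ge\log(1/\varepsilon)$ and $\sigma=\tau_*/(2a)$. There are $k\lesssim aT^2\varepsilon^{-1/2}$, knots $|\theta_j|\le2T$, and a nonnegative combination $g^*$ of the functions $\psi_{\sigma,\tau_{k,j}}(\cdot-\theta_j)$, $j\le k$, such that*

$$g^*\le(1+C\varepsilon)g\ \text{ on }\mathbb R,\qquad g^*\ge(1-C\varepsilon)g\ \text{ on }[-T,T].$$

*The constants depend only on $\underline\tau$ and $\overline\tau$.*

*Proof.* Measure length in units of $\sigma$. Then the scale is $1$, $T$ becomes $T'=T/\sigma$, and $|u'|\le\eta$, $u''\le\eta^2$ with $\eta=\tau_*/2$. Take $u'$ right-continuous.

*An exact representation at every level.* For $\tau\in[\underline\tau,\overline\tau]$ define the measures

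$$dM_\tau=(\tau+u')(1-\tau-u')\,d\theta-du',\qquad dM=d\theta-du'.$$

Both factors in the product are at least $\eta$, and their sum is $1$. Hence $0\le M_\tau\le M$. Also $dM\ge d\theta/2$, and intervals of length one have $M$-measure at most $2$. We claim that

$$g(y)=\int e^{-\rho_\tau(y-\theta)}g(\theta)\,dM_\tau(\theta).\tag{8}$$

Let $F(\theta)$ be the integrand, which vanishes at $\pm\infty$. On $(-\infty,y]$ we have $F\,dM_\tau=d\{(1-\tau-u')F\}$. On $(y,\infty)$ we have $F\,dM_\tau=-d\{(\tau+u')F\}$. The two integrals are $(1-\tau-u'(y))g(y)$ and $(\tau+u'(y))g(y)$, which proves (8).

Since $g(\theta)\le g(y)e^{\eta|y-\theta|}$, we also have

$$\int e^{-5\tau_*|y-\theta|/8}g(\theta)\,dM(\theta)\lesssim g(y).\tag{9}$$

Restricting (8) to $|\theta|\le2T'$ lowers the integral. For $|y|\le T'$ it does so by at most $Ce^{-\eta T'}g(y)=Ce^{-aT}g(y)\le C\varepsilon g(y)$.

*Discretizing the location.* Choose $-2T'=t_0<\dots<t_{N-1}=2T'$ so that each open cell $(t_l,t_{l+1})$ has $M$-measure at most $\sqrt\varepsilon$. Taking each cell as long as possible gives $N\lesssim T'/\sqrt\varepsilon$. The cells have length at most $2\sqrt\varepsilon$.

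Let $B_l$ be the piecewise linear hat functions of this partition, set to zero outside $[-2T',2T']$. Define

$$c_l(\tau)=\int B_lg\,dM_\tau\ge0,\qquad g_\tau(y)=\sum_lc_l(\tau)e^{-\rho_\tau(y-t_l)}.$$

Each $c_l$ is a polynomial of degree at most two in $\tau$. The function $g_\tau$ arises from the restricted integral by interpolating $\theta\mapsto e^{-\rho_\tau(y-\theta)}$ linearly.

On a cell that does not contain $y$, the relative interpolation error is $O(\varepsilon)$. On the open cell containing $y$, the error is $O(\sqrt\varepsilon)$ and the $M$-measure is at most $\sqrt\varepsilon$. At the nodes there is no error. Hence $g_\tau$ satisfies both required inequalities, uniformly in $\tau$.

*Assigning the levels.* We use Prouhet's partition by digit sums (see Wright 1959). Let $m=\lceil2T\rceil+3$ and $k=1+\lceil8mN/\tau_*\rceil$. Let $U_1,\dots,U_m$ be independent and uniform on $\{0,\dots,N-1\}$. Put $S=\sum_iU_i$ and $\bar S=S\bmod N$.

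The residue $\bar S$ is uniform and independent of any $m-1$ of the $U_i$. Expanding into monomials therefore shows that

$$E[P(S)\mid\bar S]=E\,P(S)\quad\text{for every polynomial }P\text{ of degree less than }m.\tag{10}$$

Let $\tau=\tau_{k,S+1}$. This is affine in $S$, and $0\le\tau-\underline\tau\le\tau_*/8$. Define

$$g^*(y)=\sum_lE\big[c_l(\tau)e^{-\rho_\tau(y-t_l)}\,\big|\,\bar S=l\big].$$

The level $\tau_{k,s+1}$ appears only with the knot $t_{s\bmod N}$. So $g^*$ has the required form, with zero coefficients for unused levels.

For $z=y-t_l$, write $e^{-\rho_\tau(z)}=e^{-\rho_{\underline\tau}(z)}e^{-x}$ with $x=(\tau-\underline\tau)z$. The Taylor polynomial of $e^{-x}$ of degree $m-3$ has error at most

$$e^{|x|}\frac{|x|^{m-2}}{(m-2)!}\le2^{2-m}e^{3|x|}\le2^{2-m}e^{3\tau_*|z|/8}.$$

By (10), the polynomial parts of $g^*$ and $Eg_\tau$ agree. Since $c_l(\tau)\le\int B_lg\,dM$, (9) gives $|g^*-Eg_\tau|\lesssim2^{-m}g\le\varepsilon g$. ∎

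**Conventions for the remaining proofs.** Put

$$b=n^{-1/(2\alpha+1)},\qquad T=T_n,\qquad\Lambda=L(T+3)^q .$$

Write $x_n\preceq y_n$ if $x_n\lesssim T^cy_n$ with $c$ depending only on $(\alpha,q,\vartheta)$. Only finitely many such bounds occur, and $T\lesssim n^{2/r_0}$. We can thus fix $r_0\ge2q$ so large that each quantity below that is $\preceq$ a negative power of $n$ tends to zero. Then $I_0<\infty$, so $g_0'$ is integrable and $g_0$ is bounded.

**Step 1: approximating $g_0$.** We use an infimum of parabolas, the standard representation of semiconcave functions (Cannarsa and Sinestrari 2004). For $|z|\le T+1$ let

$$u(z)=\inf_{|y|\le T+1}\big\{\ell(y)-s_0(y)(z-y)+\Lambda b^\alpha+\Lambda b^{\alpha-2}(z-y)^2\big\}.$$

By (2) and $|x|^\alpha\le b^\alpha+b^{\alpha-2}x^2$, we have $\ell\le u\le\ell+\Lambda b^\alpha$. Also $u''\le2\Lambda b^{\alpha-2}$. For $|z|\le T$ it follows that

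$$\mp bu'(z)\le u(z)-u(z\pm b)+\Lambda b^\alpha\le3\Lambda b,$$

so $|u'|\le3\Lambda$ there.

Redefine $u$ outside $[-T,T]$ to be continuous and linear, with slope $3\Lambda$ on the left and $-3\Lambda$ on the right. Both derivative bounds then hold on $\mathbb R$. Moreover,

$$\int_T^\infty e^u\lesssim g_0(T)/\Lambda\lesssim\int_T^{T+1}g_0\le n^{-2},$$

and likewise on the left.

Apply Lemma 4 with $a=3\Lambda b^{\alpha/2-1}$ and $\varepsilon=b^\alpha$, and normalize the result. We obtain a density $g^*$ of the form (1), with $k\preceq1/b$ components, scale $\sigma^*=\tau_*/(2a)$, weights $w_j^*$ and knots $|\theta_j^*|\le2T$. With $\delta=\Lambda b^\alpha$, it satisfies

$$\sup_{|y|\le T}|g^*/g_0-1|\lesssim\delta,\qquad\int_{|y|>T}g^*\lesssim n^{-2}.$$

Since $\log x\ge x-1-(x-1)^2$ near $1$, the variable $1\{|\xi|\le T\}\log(g^*/g_0)(\xi)$ has mean at least $-C\delta^2$. Its variance is at most $C\delta^2$. Also $P(\max_i|\xi_i|>T)\le1/n$. By Chebyshev's inequality, with probability tending to one,

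$$\sum_i\log(g^*/g_0)(\xi_i)\ge-Cn\delta^2=-C\Lambda^2/b.\tag{11}$$

**Step 2: prior mass.** Consider the event that $K=k$, $1\le\sigma/\sigma^*\le1+1/n$, $|\beta-\beta_0|\le\sigma^*/n$, and, for all $j$,

$$|\theta_j-\theta_j^*|\le\sigma^*/n,\qquad w_j\ge(1-1/n)w_j^* .$$

On this event $f_{\beta,g}\ge(1-C/n)f_{\beta_0,g^*}$ pointwise.

For the weights, substitute $w=(1-1/n)w^*+v/n$ with $v$ in the simplex, and use $w_j^{\nu_{k,j}-1}\ge(v_j/n)^{\bar\nu-1}$. Their restriction has probability at least

$$\frac{\Gamma(\sum_j\nu_{k,j})}{\prod_j\Gamma(\nu_{k,j})}\;n^{-k\bar\nu}\;\frac{\Gamma(\bar\nu)^k}{\Gamma(k\bar\nu)}\ge e^{-Ck\log n}.$$

By (D), $\pi_\theta\ge e^{-CT^{\vartheta+1}}$ on $[-3T,3T]$. Minus the logarithm of the prior probability of the whole event is therefore at most

$$C(k\log n+kT^{\vartheta+1}+a^2)\preceq1/b,$$

where we used $\alpha\ge1$. With (11), Lemma 2 applies with $m_n=T^c/b$. It gives

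$$k_n\preceq1/b,\qquad\varepsilon_n\preceq b^\alpha.\tag{12}$$

This proves the upper bounds. Constants are absorbed by increasing $\kappa$, since $T\to\infty$.

**Step 3: the lower bounds.** A density on $\mathbb R$ cannot be convex. So if $g_0\in C^2$, then $g_0''\le-c$ on some interval $J$. By Lemma 1(b), $\nabla_v^2(g-g_0)\ge cv^2$ on $J'$, where $v\asymp1/K$. Integrating over $J'$ and using Lemma 3,

$$K^{-2}\lesssim\|g-g_0\|_1\lesssim d_H(f_{\beta,g},f_0).$$

Both lower bounds now follow from (12) with $\alpha=2$. ∎

### S4. Proof of Theorem 3

Let $\mathcal G_n$ be the set of mixture parameters with $K\le k_n$, $\sum_j|\theta_j|^\vartheta\le Ck_n$ and $d_H(g,g_0)\le C\varepsilon_n$, for a large fixed $C$. By Lemma 1(c) and (12), there is $a_n\ge\Lambda$ such that

$$\sigma^{-2}\le a_n^2\preceq b^{\alpha-2}\quad\text{on }\mathcal G_n .$$

Let $s_g=-(\log g)'$, taken right-continuous. By Lemma 1(a), $|s_g|\le a_n$ and $s_g(y)+a_n^2y$ is nondecreasing. The total variation of $s_g$ on $[-T-2,T+2]$ is therefore at most some $V_n\preceq b^{\alpha-2}$.

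**Lemma 5.** *Uniformly in $g\in\mathcal G_n$ and $|t|\le C\varepsilon_n$,*

$$n^{-1/2}\sum_iZ_is_g(\xi_i-Z_i^Tt)=\Delta_n-\sqrt n\,\mathcal It+o_P(1+\sqrt n|t|).$$

*Proof.* For large $n$ we have $|Z^Tt|\le b$. Since $\Lambda b\to0$, the density $g_0$ changes by a bounded factor over distances $O(b)$ in $[-T-2,T+2]$.

Let $J_b$ be the uniform density on $[-b,b]$. Write $\bar s=s*J_b*J_b$ and $\chi=1\{|\xi|\le T\}$. By Lebesgue's differentiation theorem and the polynomial bound on $s_0$,

$$E\{\chi\bar s_0(\xi)-s_0(\xi)\}^2\to0.\tag{13}$$

*The smoothed score.* Put $R=\log(g/g_0)$ and

$$\varphi_g(y)=(s_g-s_0)*J_b(y)=-\frac{R(y+b)-R(y-b)}{2b}.$$

For $|y|\le T+1$, the numerator is at most $4a_nb\le1$ in absolute value. Whenever $|x-x'|\le1$, we have $|x-x'|\lesssim|e^{x/2}-1|+|e^{x'/2}-1|$. Hence

$$\int_{-T-1}^{T+1}\varphi_g^2g_0\lesssim b^{-2}d_H^2(g,g_0)\preceq b^{2\alpha-2}.\tag{14}$$

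*The mean.* The function $r\mapsto Es_g(\xi-r)=\int s_g(y)g_0(y+r)\,dy$ has derivative

$$-\int s_g(y-r)s_0(y)g_0(y)\,dy .$$

We show that this tends to $-I_0$, uniformly in $g\in\mathcal G_n$ and $|r|\le b$. The region $|y|>T$ contributes at most $a_n\sqrt{I_0}/n$. On $[-T,T]$, replacing $s_g(y-r)$ by $\bar s_g(y)$ costs at most $C\Lambda bV_n\preceq b^{\alpha-1}$. Since $\bar s_g-\bar s_0=\varphi_g*J_b$, replacing $\bar s_g$ by $\bar s_0$ costs $\preceq b^{\alpha-1}$, by (14) and the Jensen and Cauchy–Schwarz inequalities. Then (13) gives the limit. Because $EZ=0$ and $Z$ is independent of $\xi$,

$$E[Zs_g(\xi-Z^Tt)]=-\mathcal It+o(|t|)\quad\text{uniformly.}\tag{15}$$

*The fluctuation.* Let $\mathbb G_n$ be the empirical process of the pairs $(Z_i,\xi_i)$, so that $\Delta_n=\mathbb G_n[Zs_0(\xi)]$. Write

$$s_g(\xi-Z^Tt)-s_0(\xi)=(1-\chi)s_g(\xi-Z^Tt)+\chi\{s_g(\xi-Z^Tt)-\bar s_g(\xi)\}+\chi(\bar s_g-\bar s_0)(\xi)+\{\chi\bar s_0(\xi)-s_0(\xi)\}.$$

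We multiply each of the four terms by $Z$ and apply $\mathbb G_n$. On the event that all $|\xi_i|\le T$, the first gives $O(a_nn^{-3/2})$. The fourth gives $o_P(1)$ by (13).

For the second, express increments of $s_g$ as Stieltjes integrals of indicators. Its contribution is at most $V_n\Omega_n$, where

$$\Omega_n=\sup_{y\in\mathbb R,\ |r|\le2b,\ |t|\le C\varepsilon_n}\Big|\mathbb G_n\big[Z\chi\big(1\{\xi-Z^Tt\ge y\}-1\{\xi-r\ge y\}\big)\big]\Big| .$$

Each coordinate of the indexing functions is a fixed bounded function times a difference of indicators of half-spaces. Their uniform covering numbers are thus polynomial, with constants independent of $n$. Their second moments are $O(b)$, since $g_0$ is bounded.

For a uniformly bounded class with polynomial uniform covering numbers and second moments at most $\varsigma^2\le1/4$,

$$E\|\mathbb G_n\|\lesssim\varsigma\sqrt{\log(1/\varsigma)}+n^{-1/2}\log(1/\varsigma)$$

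(Chernozhukov, Chetverikov, and Kato 2014, Corollary 5.1). Hence $V_nE\Omega_n\preceq b^{\alpha-3/2}$.

The third term gives $\int_{-T-1}^{T+1}\varphi_g(y)H_n(y)\,dy$, where $H_n(y)=\mathbb G_n[Z\chi J_b(\xi-y)]$. The process $H_n$ does not depend on $g$, and $E|H_n(y)|^2\lesssim g_0(y)/b$. By the Cauchy–Schwarz inequality and (14), the expected supremum over $\mathcal G_n$ is $\preceq b^{\alpha-1}b^{-1/2}$.

Since $\alpha>3/2$, all four contributions are uniformly $o_P(1)$. Together with (15), this proves the lemma. ∎

We now change variables to $t=\beta-\beta_0$ and $\tilde\theta_j=\theta_j+\mu^Tt$. The Jacobian is one. The likelihood becomes $\prod_i\tilde g(\xi_i-Z_i^Tt)$, where $\tilde g$ has knots $\tilde\theta_j$. By Lemmas 2 and 3, the product set

$$\{|t|\le C\varepsilon_n\}\times\{\tilde g\in\mathcal G_n\}$$

has posterior probability tending to one, so we may condition on it.

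Put $h=\sqrt n\,t$. Integrating Lemma 5 along the segment from $0$ to $t$ gives, uniformly on this set,

$$\sum_i\log\frac{\tilde g(\xi_i-Z_i^Tt)}{\tilde g(\xi_i)}=h^T\Delta_n-\tfrac12h^T\mathcal Ih+o_P(1+|h|^2).$$

By (D) and $k_n=o(\sqrt n)$, the prior density of the intercepts satisfies

$$\sum_j\big|\log\pi_\theta(\tilde\theta_j-\mu^Tt)-\log\pi_\theta(\tilde\theta_j)\big|\lesssim|t|\sum_j(1+|\tilde\theta_j|^\vartheta)\lesssim k_n|t|=o(|h|).$$

By (B), the prior density of $\beta$ is constant on this set up to a factor $1+o(1)$.

Integrating out $(K,\sigma,w,\tilde\theta)$, the conditional posterior density of $h$ is proportional to

$$1\{|h|\le C\sqrt n\,\varepsilon_n\}\exp\big\{h^T\Delta_n-\tfrac12h^T\mathcal Ih+r_n(h)\big\},\qquad\sup_h\frac{|r_n(h)|}{1+|h|^2}=o_P(1).$$

Here $\sqrt n\,\varepsilon_n\to\infty$, $\Delta_n=O_P(1)$, and $\mathcal I$ is positive definite. By dominated convergence, the $L_1$ distance between this function and $\exp\{h^T\Delta_n-\frac12h^T\mathcal Ih\}$ tends to zero in probability. The integral of the latter is bounded away from zero, so normalizing completes the proof. ∎

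## References

Arnroth, L., and S. Jin. 2025. Posterior rates of convergence for composite quantile regression. *Communications in Statistics – Theory and Methods* 54:5460–69.

Bariletto, N., D. Le, A. Rinaldo, and N. Ho. 2026. Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

Bickel, P. J. 1982. On adaptive estimation. *The Annals of Statistics* 10:647–71.

Cannarsa, P., and C. Sinestrari. 2004. *Semiconcave functions, Hamilton–Jacobi equations, and optimal control*. Birkhäuser.

Castillo, I. 2012. A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probability Theory and Related Fields* 152:53–99.

Chae, M., Y. Kim, and B. J. K. Kleijn. 2019. The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors. *Statistica Sinica* 29:1465–87.

Chernozhukov, V., D. Chetverikov, and K. Kato. 2014. Gaussian approximation of suprema of empirical processes. *The Annals of Statistics* 42:1564–97.

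Gao, F., and A. W. van der Vaart. 2016. Posterior contraction rates for deconvolution of Dirichlet–Laplace mixtures. *Electronic Journal of Statistics* 10:608–27.

Ghosal, S., J. K. Ghosh, and A. W. van der Vaart. 2000. Convergence rates of posterior distributions. *The Annals of Statistics* 28:500–31.

Guha, A., N. Ho, and X. Nguyen. 2021. On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli* 27:2159–88.

Huang, H., and Z. Chen. 2015. Bayesian composite quantile regression. *Journal of Statistical Computation and Simulation* 85:3744–54.

Kruijer, W., J. Rousseau, and A. W. van der Vaart. 2010. Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics* 4:1225–57.

Lindsay, B. G. 1989. Moment matrices: Applications in mixtures. *The Annals of Statistics* 17:722–40.

Rousseau, J., and K. Mengersen. 2011. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society, Series B* 73:689–710.

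Rousseau, J., and C. Scricciolo. 2021. Wasserstein convergence in Bayesian deconvolution models. arXiv:2111.06846.

Scricciolo, C. 2011. Posterior rates of convergence for Dirichlet mixtures of exponential power densities. *Electronic Journal of Statistics* 5:270–308.

Sriram, K., R. V. Ramamoorthi, and P. Ghosh. 2013. Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density. *Bayesian Analysis* 8:479–504.

Tsybakov, A. B. 2009. *Introduction to nonparametric estimation*. Springer.

van der Vaart, A. W. 1998. *Asymptotic statistics*. Cambridge University Press.

Wright, E. M. 1959. Prouhet's 1851 solution of the Tarry–Escott problem of 1910. *The American Mathematical Monthly* 66:199–201.

Yang, Y., H. J. Wang, and X. He. 2016. Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. *International Statistical Review* 84:327–44.

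Zhao, Z., and Z. Xiao. 2014. Efficient regressions via optimally combining quantile information. *Econometric Theory* 30:1272–314.

Zou, H., and M. Yuan. 2008. Composite quantile regression and the oracle model selection theory. *The Annals of Statistics* 36:1108–26.
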